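\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\mm}{\mathfrak m}

\title{Generalized tensor equations with leading tensors of degree zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a real tensor universal if every system of generalized tensor equations with this leading tensor has a nonempty compact solution set. Yan, Ling, Ling and He proved that ${\rm Z}^+$-tensors are universal, and degree theory gives the same for all nonsingular tensors of nonzero degree. These conditions never hold when the order $m$ and the dimension $n$ are both odd. We prove two existence theorems that do not use the degree. They yield nonempty open sets of universal tensors for every odd $m\ge3$ and every odd $n\ge9$, and also for $(m,n)=(5,3)$. Nonzero degree is necessary for universality when $n\le2$, so three is the least dimension in which it is not necessary.
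\end{abstract}

\section{Introduction}

Let $\T_{m,n}$ be the space of real tensors of order $m\ge2$ and dimension $n$. For $\A=(a_{i_1\cdots i_m})\in\T_{m,n}$, the vector $\A x^{m-1}$ has components $\sum a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$. A system of generalized tensor equations (GTEs) has the form
\begin{equation}\label{gte}
\A_1x^{m-1}+\A_2x^{m-2}+\cdots+\A_{m-1}x=b,\qquad x\in\R^n,
\end{equation}
with $\A_k\in\T_{m-k+1,n}$ and $b\in\R^n$. We call $\A_1$ \emph{universal} if the solution set of \eqref{gte} is nonempty and compact for all $\A_2,\dots,\A_{m-1}$ and $b$.

Yan, Ling, Ling and He \cite{YLLH} call $\A$ a ${\rm Z}^+$-tensor if $\A x^{m-1}+tx\ne0$ whenever $x\neq0$ and $t\ge0$. Their main theorem says that such tensors are universal. It is classical that a weaker hypothesis suffices: the map $x\mapsto\A x^{m-1}$ vanishes only at the origin and has nonzero Brouwer degree. Gowda \cite{G} uses the corresponding condition for polynomial complementarity problems, and Bihan \cite{B} studies the degree for sparse systems. For even $m$, nonsingularity alone is necessary and sufficient, by Borsuk's theorem; see also Peretz \cite{Pe}. Hence any further weakening of the hypothesis in \cite{YLLH} must admit nonsingular tensors of odd order and degree zero.

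This case is large, since every nonsingular tensor has degree zero when $m$ and $n$ are odd. Topology alone cannot decide it. By Hopf's theorem, a leading map of degree zero can be changed continuously on a ball so that it has no zero. Surjectivity of homogeneous quadratic maps and its stability are studied in \cite{AZ}, and the removal of isolated zeros of index zero in \cite{CL}. To our knowledge, neither line of work gives solvability of \eqref{gte} for all lower-order terms.

In this paper, we prove such solvability for two classes of leading tensors. First, we introduce rigid tensors. These are singular, and we show that perturbing one in a direction found by linear algebra gives an open set of universal tensors (Theorem \ref{crit}). We construct rigid tensors for every odd $m\ge3$ and every odd $n\ge9$ (Theorem \ref{rigid}). The bound on $n$ is independent of $m$, and quadratic systems are included. Second, we obtain an open set of universal tensors next to an explicit tensor in $\T_{5,3}$ (Theorem \ref{three}). Thus there are three ternary quartic forms, without a common nontrivial real zero, such that adding arbitrary terms of lower degree always gives a system with a real solution. Theorem \ref{main} collects the results.

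Section \ref{prelim} records what degree theory gives and proves a compactness lemma. Section \ref{exist} contains the existence theorem near rigid tensors, and Section \ref{constr} constructs them. Section \ref{dim3} treats dimension three. Section \ref{concl} lists the cases that remain open.

\medskip
\noindent{\bf Notation.} Put $d=m-1$ and $[n]=\{1,\dots,n\}$. Let $\HH_e$ be the space of maps $\R^n\to\R^n$ whose components are forms of degree $e$, with a fixed inner product. We identify a tensor $\A$ with the map $A(x)=\A x^d$. This is a linear surjection $\T_{m,n}\to\HH_d$, so open sets of maps give open sets of tensors. We write $DA$ for the Jacobian matrix and $\partial_\xi A=(DA)\xi$.

\section{Preliminaries}\label{prelim}

A tensor $A$ is \emph{nonsingular} if $A(x)\neq0$ for all real $x\ne0$. Its degree $\deg A$ is then the degree of $A/\|A\|$ on the unit sphere. Nonsingular tensors form an open set, which is dense because it contains all tensors with nonzero resultant. We claim no novelty for the following facts.

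\begin{proposition}\label{classical}
Every universal tensor is nonsingular. For a nonsingular $A$, the following hold.
\begin{itemize}
\item[(i)] All systems \eqref{gte} with leading tensor $A$ have compact solution sets. If $\deg A\ne0$, then $A$ is universal.
\item[(ii)] If $A$ is a ${\rm Z}^+$-tensor, then $\deg A=1$. If $m$ is even, then $\deg A$ is odd. If $m$ is odd, then $\deg A$ is even, and it is zero when $n$ is odd.
\item[(iii)] If $n\le2$ and $\deg A=0$, then $A$ is not universal.
\end{itemize}
\end{proposition}

\begin{proof}
The zero set of $A$ is a cone, so it is compact only if $A$ is nonsingular. In that case $\|A(x)\|\ge c\|x\|^d$ for some $c>0$, and (i) follows from homotopy invariance on a large ball.

A ${\rm Z}^+$-tensor is joined to the identity by a linear homotopy without zeros on the sphere. The assertion for even $m$ is Borsuk's theorem. For odd $m$, the preimages of a regular value come in antipodal pairs, whose signs differ by the factor $(-1)^n$. This proves (ii).

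For (iii) with $n=1$, the number $d$ is even, and $a(x^d+1)$ has no zero. For $n=2$, factor $A_1+{\rm i}A_2$ into $d$ complex linear forms. Each is a real isomorphism $\R^2\to\C$, and exactly half preserve orientation. Pair factors $\ell,\ell'$ of opposite orientation. Then $\ell'=\alpha\bar\ell+\beta\ell$ with $|\alpha|>|\beta|$, so ${\rm Re}(\ell\ell'/\alpha)\ge0$. The product of the polynomials $\ell\ell'+\alpha$ has leading form $A_1+{\rm i}A_2$ and no real zero.
\end{proof}

\begin{definition}
An \emph{extension} of $A\in\HH_d$ is a map
\[
F(x,w)=A(x)+\sum_{j=1}^d w^jB_j(x),\qquad B_j\in\HH_{d-j}.
\]
It is \emph{zero-free} if it has no zero in $\R^{n+1}\setminus\{0\}$. Its \emph{translates} are the maps $F(x+w\xi,w)$. It is \emph{normalized} if $B_1\perp\partial_\xi A$ for all $\xi\in\R^n$ and $\max_j\|B_j\|^{1/j}=1$.
\end{definition}

\begin{lemma}\label{limit}
Let $A^\nu\to A^0$, where each $A^\nu$ is nonsingular and not universal. Along a subsequence, there are zero-free extensions $F^\nu$ of $A^\nu$ that converge to a normalized extension of $A^0$.
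\end{lemma}

\begin{proof}
Homogenizing an unsolvable system gives a zero-free extension of $A^\nu$. Translation adds $\partial_\xi A^\nu$ to $B_1$, so we can arrange the orthogonality. The $B_j$ do not all vanish, since $F^\nu(0,1)\ne0$. Rescaling $w$ now normalizes $F^\nu$. Take a convergent subsequence; both normalizing conditions pass to the limit.
\end{proof}

\section{Existence of solutions near rigid tensors}\label{exist}

In this section $n\ge3$ and $d\ge2$ is even. A \emph{regular zero} of $A^0\in\HH_d$ is a unit vector $v$ with $A^0(v)=0$ and ${\rm rank}\,DA^0(v)=n-1$. By Euler's identity, $\ker DA^0(v)=\R v$. Choose $\lambda_v\ne0$ with $\lambda_v^\top DA^0(v)=0$. Given a nonempty finite set $V$ of pairwise nonproportional regular zeros, put
\[
\varphi_v(B)=\lambda_v^\top B(v),\qquad \varphi(B)=(\varphi_v(B))_{v\in V}\in\R^V.
\]
We always have $\varphi(\partial_\xi A^0)=0$.

\begin{definition}
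The tensor $A^0$ is \emph{rigid} with respect to $V$ if the kernel of $\varphi$ on $\HH_{d-1}$ is $\{\partial_\xi A^0:\xi\in\R^n\}$.
\end{definition}

This condition is unaffected by rescaling the vectors $v$ and $\lambda_v$. It is modelled on the absence of deformations of negative weight for a cone, as studied by Pinkham \cite{Pi}.

\begin{lemma}\label{signs}
Let $A^0$ be rigid with respect to $V$.
\begin{itemize}
\item[(i)] If $B\in\HH_{d-2}$ and $\varphi(B)$ has at most one nonzero entry, then $B=0$.
\item[(ii)] There is $E\in\HH_d$ such that $\varphi(E)\perp\varphi(\HH_{d-2})$ and $\varphi(E)$ has no zero entry.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that $B\ne0$ and that $\varphi(B)$ vanishes off $v$. For each linear form $\ell$ with $\ell(v)=0$, rigidity gives $\ell B=\partial_\xi A^0$ for some $\xi$. Evaluating at $v$ gives $\xi\in\R v$. But the maps $\ell B$ form a space of dimension $n-1\ge2$, a contradiction.

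(ii) Put $W=\varphi(\HH_{d-2})$ and $W'=\varphi(\HH_d)$. Multiplication by $\|x\|^2$ shows that $W\subset W'$. If (ii) fails, some coordinate $v$ vanishes identically on $W'\cap W^\perp$. The orthogonal projection of the $v$-th coordinate vector onto $W'$ is then a nonzero element $\varphi(B)$ of $W$. With $q(x)=\|x\|^2-(v^\top x)^2$, we obtain
\[
0=\varphi_v(qB)=\varphi(B)^\top\varphi(qB)=\sum_{u\in V}q(u)\varphi_u(B)^2 .
\]
Since $q(u)>0$ for $u\in V\setminus\{v\}$, this contradicts (i).
\end{proof}

\begin{theorem}\label{crit}
Let $A^0$ be rigid and let $E$ be as in Lemma \ref{signs}(ii). There is $\delta>0$ such that every nonsingular tensor $A^0+\varepsilon E'$ with $0<\varepsilon<\delta$ and $\|E'-E\|<\delta$ is universal.
\end{theorem}

\begin{proof}
Otherwise Lemma \ref{limit} applies to tensors $A^\nu=A^0+\varepsilon_\nu E^\nu$ with $\varepsilon_\nu\downarrow0$ and $E^\nu\to E$. Let $F^\nu\to F=A^0+\sum w^jB_j$ be the resulting extensions.

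Fix $v\in V$ and let $\pi$ be the orthogonal projection onto $\lambda_v^\perp$. The map $\pi DA^0(v):v^\perp\to\lambda_v^\perp$ is invertible. Hence, for extensions $G$ near $F$ and for $|w|<w_0$, the equation $\pi G(x,w)=0$ has a unique solution $x(G,w)\in v+v^\perp$ near $v$, depending analytically on $(G,w)$. Put
\[
f_v(G,w)=\lambda_v^\top G(x(G,w),w).
\]
Since $\lambda_v^\top A^0(x)=O(\|x-v\|^2)$, we have $f_v(F^\nu,0)=\varepsilon_\nu(\varphi_v(E)+o(1))$. As $F^\nu$ is zero-free, $f_v(F^\nu,\cdot)$ has constant sign. Passing to the limit gives
\begin{equation}\label{sign}
\varphi_v(E)f_v(F,w)\ge0\qquad(|w|<w_0).
\end{equation}

Let $j$ be least with $B_j\ne0$. Then $x(F,w)=v+O(w^j)$, and so $f_v(F,w)=w^j\varphi_v(B_j)+O(w^{j+1})$. If $j$ is odd, \eqref{sign} gives $\varphi(B_j)=0$. If $j$ is even, all the numbers $\varphi_v(E)\varphi_v(B_j)$ are nonnegative. Their sum is zero because $\|x\|^{j-2}B_j\in\HH_{d-2}$, so again $\varphi(B_j)=0$.

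For $j=1$, this contradicts rigidity and normalization. For $j\ge2$, it contradicts Lemma \ref{signs}(i) applied to $x_1^{j-2}B_j$.
\end{proof}

\section{Construction of rigid tensors}\label{constr}

In this section $n\ge9$ is odd and $d\ge2$ is even. We start from a tensor that vanishes on a slice of a grid, and perturb it to raise the rank of $\varphi$. Two algebraic lemmas will be used to compute that rank. Put
\[
R=\R[y_1,\dots,y_n]/(\textstyle\sum y_i),\qquad r_e=\dim R_e,\qquad J_s=(y_1^s,\dots,y_n^s)\subset R,
\]
where $J_0=R$ and $r_e=0$ for $e<0$. Also put
\[
T=\{-\tfrac{d-1}2,-\tfrac{d-3}2,\dots,\tfrac{d-1}2\},\qquad V_0=\{k\in T^n:\textstyle\sum k_i=\frac12\}.
\]
We use the following theorem of Stanley \cite{S}. In $\R[y]/(y_1^s,\dots,y_n^s)$, multiplication by $\sum y_i$ from degree $e-1$ to degree $e$ is injective if $2e\le n(s-1)+1$, and surjective if $2e\ge n(s-1)+1$.

\begin{lemma}\label{graded}
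Filter $\R^{V_0}$ by the degree of polynomial functions. Its associated graded ring is $R/J_d$. Moreover,
\begin{equation}\label{count}
\sum_{e=0}^{2d-2}\dim(J_{\lceil e/2\rceil}/J_d)_e=\dim\HH_{d-1}-n-(d-1)\binom n2 .
\end{equation}
\end{lemma}

\begin{proof}
The polynomials $\sum y_i-\frac12$ and $\prod_{t\in T}(y_i-t)$ vanish on $V_0$, so the graded ring is a quotient of $R/J_d$. By Stanley's theorem, $\dim R/J_d$ is the number of vectors in $\{0,\dots,d-1\}^n$ with sum $(n(d-1)+1)/2$. This is $|V_0|$, which proves the first assertion.

For $s\ge2$ we have $4s\le n(s-1)+1$. Hence in degrees $e\le2s$ the Hilbert series of $R/J_s$ agrees with $(1-t^s)^n/(1-t)^{n-1}$, that is,
\[
\dim(J_s)_e=nr_{e-s}-\tbinom n2r_{e-2s}.
\]
This also holds for $(s,e)=(1,2)$, while $\dim(J_0)_0=1$ and $\dim(J_1)_1=n-1$. Put $\rho_a=r_0+\dots+r_a$. The sum of $\dim(J_{\lceil e/2\rceil})_e$ over even $e\le2d-2$ is $n\rho_{d-1}-(n-1)-(d-1)\binom n2$. The sum over odd $e\le 2d-2$ is $n\rho_{d-2}-1$. The dimensions of the $(J_d)_e$ add up to $n\rho_{d-2}$. Since $n\rho_{d-1}=\dim\HH_{d-1}$, we get \eqref{count}.
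\end{proof}

For a skew-symmetric matrix $\gamma$, write $L_i=L_i^\gamma=\sum_j\gamma_{ij}y_j$ and $K=\sum_iy_iL_i^2$. Note that $\sum y_iL_i=0$.

\begin{lemma}\label{gamma}
There is a real skew-symmetric $\gamma$ with the following properties.
\begin{itemize}
\item[(a)] For $2\le a\le d-1$, the forms $y_i^ay_j^a(L_j-L_i)$, $i<j$, are independent in $R/J_{a+1}$.
\item[(b)] The forms $y_iy_j(L_j-L_i)$, $i<j<n$, are independent in $R/J_2$.
\item[(c)] The forms $y_jK$ span a space of dimension $n-1$ in $R/J_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Each condition is Zariski open, so we may verify them with different matrices. For a loopless multigraph $G$ on $[n]$ with $e$ edges, the operator $D_G=\prod_{pq\in G}(\partial_p-\partial_q)$ is a linear functional on $R_e$. It kills any monomial in which the exponent of some $y_p$ exceeds the degree of $p$ in $G$. In particular, it kills $(J_s)_e$ if all vertex degrees are less than $s$.

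(a) Fix $i<j$. For generic $\gamma$, the form $L_j-L_i$ has different coefficients at some $l,l'\notin\{i,j\}$. Let $G$ consist of the edge $ll'$ and of $a$ edges from each of $i,j$ to the other vertices. Since $2a+2\le(n-2)(a-1)$, we can give all those other vertices degree at most $a-1$. Then $D_G$ kills $J_{a+1}$ and all the listed forms except the one indexed by $i,j$, on which it is nonzero.

(b) For skew-symmetric $\kappa$, the cubic
\[
C(\kappa,\gamma)=\sum_{i<j}\kappa_{ij}y_iy_j(L_j^\gamma-L_i^\gamma)=-\sum_iy_iL_i^\kappa L_i^\gamma
\]
is symmetric in $\kappa$ and $\gamma$. Define $\gamma^0$ and $\gamma^1$ by their nonzero upper entries $\gamma^0_{jn}=j$ for $j<n$, and $\gamma^1_{12}=\gamma^1_{34}=1$. Suppose that (b) fails for every $\gamma^0+t\gamma^1$ with $t\ne0$. Then there are unit matrices $\kappa_t$, with zero last column, such that $C(\kappa_t,\gamma^0+t\gamma^1)=0$ in $R/J_2$. Let $\kappa\ne0$ be a limit point as $t\to0$. We have $C(\kappa,\gamma^0)=0$ in $R/J_2$. Since $y_n$ divides $C(\kappa_t,\gamma^0)$, we also have $D_GC(\kappa,\gamma^1)=0$ for every matching $G$ with three edges that avoids $n$.

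Put $q_{jl}=(j-l)\kappa_{jl}=q_{lj}$, so that $C(\kappa,\gamma^0)=-y_n\sum_{j<l<n}q_{jl}y_jy_l$. The matchings $\{np,jj',ll'\}$ show that $q_{jl}-q_{j'l}$ is independent of $l\in[n-1]\setminus\{j,j'\}$. These differences are additive in $(j,j')$. It follows that $q_{jl}=\xi_j+\xi_l$ for some numbers $\xi_1,\dots,\xi_{n-1}$ and all $j\ne l$.

Next,
\[
C(\kappa,\gamma^1)=y_1y_2(L_2^\kappa-L_1^\kappa)+y_3y_4(L_4^\kappa-L_3^\kappa).
\]
Use the matchings $\{1p,2p',ll'\}$ with $p,p',l'\in\{5,\dots,n-1\}$. They show that
\[
\kappa_{2l}-\kappa_{1l}=\frac{\xi_2+\xi_l}{2-l}-\frac{\xi_1+\xi_l}{1-l}
\]
has a constant value $c$ for $3\le l<n$. Thus the polynomial $h(t)=(1-t)\xi_2-(2-t)\xi_1-c(1-t)(2-t)$ satisfies $h(l)=-\xi_l$ for $l=1,2$, and $h(l)=\xi_l$ for the other $l<n$. Likewise, a polynomial $\tilde h$ of degree at most two satisfies $\tilde h(l)=-\xi_l$ for $l=3,4$, and $\tilde h(l)=\xi_l$ for the other $l<n$. The two polynomials agree at $5,6,7$, so they are equal. They therefore vanish at $1,2,3,4$. Hence $h=0$ and $\kappa=0$, a contradiction.

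(c) Take the nonzero upper entries $\gamma_{12}=\gamma_{13}=\gamma_{45}=\gamma_{46}=1$. Then $K=2(y_1y_2y_3+y_4y_5y_6)$ in $R/J_2$. Suppose that $(\sum c_sy_s)K=0$ there. For $s\ge4$, $s\ne7$, choose a matching that joins $s$ to $7$, joins $1,2,3$ to three further vertices, and avoids one of $4,5,6$. This is possible as $n\ge9$, and it gives $c_s=c_7$. By symmetry the same holds for $s\le3$. So $\sum c_sy_s=0$ in $R$.
\end{proof}

\begin{theorem}\label{rigid}
For every odd $n\ge9$ and even $d\ge2$, there is a rigid tensor in $\HH_d$.
\end{theorem}

\begin{proof}
\emph{Step 1: the tensor.} Fix $\gamma$ as in Lemma \ref{gamma}. Put $U(y,Z)=\prod_{0<t\in T}(y^2-t^2Z)$ and $U(y)=U(y,1)$. For a small $\eta$, a linear form $\ell$ and forms $E_i$ of degree $d$ in $(y_1,\dots,y_n,z)$, set
\[
Z_i=z^2+2\eta(z+\eta\ell)L_i+3\eta^2L_i^2,\qquad A_i=U(y_i,Z_i)+\eta^3E_i .
\]
Forms in $(y,z)$ define forms on $\R^n$ through the substitution $z=2\sum y_i$. Let $A^\eta$ be the tensor obtained in this way.

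For the computations, put $z=1$ and treat $y_1,\dots,y_n$ as independent. We have
\[
Z_i^{-1/2}=1-\eta L_i-\eta^2\ell L_i+\eta^3(3\ell L_i^2+2L_i^3)+O(\eta^4).
\]
Hence the functions $u_i=y_iZ_i^{-1/2}$ satisfy
\begin{equation}\label{u}
A_i=Z_i^{d/2}U(u_i)+\eta^3E_i,\qquad
\sum u_i=\sum y_i+\eta^3\Big(3\ell K+2\sum y_iL_i^3\Big)+O(\eta^4).
\end{equation}
Near each $k\in V_0$, the system $A(y,1)=0$ has a unique solution $y(k)$, analytic in the parameters. By \eqref{u},
\begin{equation}\label{defect}
\eta^{-3}\Big(\frac12-\sum y_i(k)\Big)=\sum_i\frac{E_i(k)}{U'(k_i)}+\Big(3\ell K+2\sum y_iL_i^3\Big)(k)+O(\eta).
\end{equation}
Let $W_0\subset\R^{V_0}$ be the space of all functions $\sum_iE_i(k)/U'(k_i)+3(\ell K)(k)$. Choose $V\subset V_0$ so that restriction $W_0\to\R^V$ is bijective. At $\eta=0$, the right side of \eqref{defect} is a surjective affine map from the pairs $(\ell,E)$ to $\R^V$. The implicit function theorem gives analytic $\ell(\eta)$ and $E(\eta)$ with $\sum y_i(k)=\frac12$ for all $k\in V$. We fix this choice.

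The points $y(k)$, $k\in V$, are pairwise nonproportional zeros of $A^\eta$. The matrix $\partial_yA$ is invertible at each of them. So, after scaling, they are regular zeros, and we may take $\lambda^\top=(1,\dots,1)(\partial_yA)^{-1}$. Differentiating \eqref{u}, we find that the corresponding map $\varphi^\eta$ is
\begin{equation}\label{phi}
\varphi^\eta_k(B)=\sum_i\frac{B_i}{Z_i^{d/2}U'(k_i)}\bigg|_{y(k)}+O(\eta^3\|B\|).
\end{equation}
At $y(k)$ we also have $y_i=k_iZ_i^{1/2}+O(\eta^3)$.

\emph{Step 2: limits of the image of $\varphi^\eta$.} For $0\le a\le d-1$, let $p_a$ be the monic orthogonal polynomial of degree $a$ for counting measure on $T$. Let $c_a$ be the polynomial of degree less than $d$ that equals $p_aU'$ on $T$. By orthogonality,
\[
\frac{c_a(y)}{U(y)}=\sum_{t\in T}\frac{p_a(t)}{y-t}=O(y^{-a-1})\qquad(y\to\infty),
\]
so $\deg c_a\le d-1-a$. Homogenize $p_a$ and $c_a$ to degrees $a$ and $d-1-a$. We now exhibit three families of polynomial functions on $V$ that are limits, as $\eta\to0$, of elements of $\varphi^\eta(\HH_{d-1})$.

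(I) Take $B_i=c_a(y_i,z)C$, with $C$ any form of degree $a$, and take the other components zero. The limit is $p_a(y_i)C$.

(II) Put $z_i=z+\eta L_i$. For $a\ge1$ and $i<j$, take $B_i=c_a(y_i,z_i)p_a(y_j,z_j)$ and $B_j=-c_a(y_j,z_j)p_a(y_i,z_i)$, with the other components zero. Then
\[
\varphi^\eta_k(B)=p_a(k_i)p_a(k_j)\Big(\frac{z_j^a}{z_i^{a+1}}-\frac{z_i^a}{z_j^{a+1}}\Big)+O(\eta^2).
\]
After division by $(2a+1)\eta$, the limit is $p_a(y_i)p_a(y_j)(L_j-L_i)$.

(III) Take $B_i=-2M_i\,\partial_ZU(y_i,Z_i)$ with linear forms $M_i$. Euler's identity gives $-2\partial_ZU(t,1)=tU'(t)$ for $t\in T$. So \eqref{phi} becomes
\[
\sum_iM_iy_iZ_i^{-3/2}+O(\eta^3)=\sum_iM_iy_i\big(1-3\eta L_i-3\eta^2\ell L_i+3\eta^2L_i^2\big)+O(\eta^3).
\]
Choose $M_i=y_j-\frac12\delta_{ij}(z+3\eta L_j)$. Since $\sum y_i=\frac12$ at $y(k)$, the last expression is
\[
\eta^2\big(3y_jK+\tfrac32y_j\ell L_j+3y_jL_j^2\big)+O(\eta^3).
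\]
After division by $3\eta^2$, the limit is $y_jK$ plus a polynomial of degree at most three.

\emph{Step 3: the rank.} Let $W$ be the span of these polynomials in $\R^{V_0}$. The space $W_0$ contains $p_a(y_i)C$ whenever $\deg C\le a+1$. Since $p_1(y)=y$, it contains all polynomials of degree at most three. It also contains the functions $y_jK$. Thus $W\subset W_0$, so restriction to $V$ is injective on $W$. It follows that $\varphi^\eta$ has rank at least $\dim W$ on $\HH_{d-1}$ for small $\eta\ne0$.

We bound $\dim W$ in the graded ring $R/J_d$. The leading forms of family (I) span $(J_{\lceil e/2\rceil}/J_d)_e$ for each $e\le2d-2$. By Lemma \ref{gamma}, family (II) adds at least $\binom{n-1}2$ dimensions in degree three, and $\binom n2$ in each degree $2a+1$ with $2\le a\le d-1$. Family (III) adds $n-1$ dimensions in degree four. These additions total $(d-1)\binom n2$. By \eqref{count}, $\dim W\ge\dim\HH_{d-1}-n$.

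So $\ker\varphi^\eta$ has dimension at most $n$. It contains all the maps $\partial_\xi A^\eta$. If $\partial_\xi A^\eta=0$, then $\xi$ is a multiple of every $y(k)$, and so $\xi=0$. These maps therefore fill the kernel, and $A^\eta$ is rigid.
\end{proof}

\section{Existence of solutions in dimension three}\label{dim3}

Now let $n=3$ and $d=4$, with variables $x,y,z$. In place of many regular zeros we use one zero of multiplicity thirteen. Let $G=(g_1,g_2,g_3)$, where
\begin{align*}
g_1&=y^2z^2-x^4-4xy^3,\\
g_2&=yz^3-x^2z^2-xy^2z-x^3y-4y^4,\\
g_3&=xyz^2-x^3z-x^2y^2-y^3z .
\end{align*}
These forms satisfy $yg_1-xg_2+zg_3=0$. They define a foliation of the projective plane with only one singular point. Foliations with this property have been studied before, for example in \cite{CDGM} in degree two.

Near $(0,0,1)$, the curve $g_2=0$, $z=1$ is the graph of
\[
Y_0(x)=x^2+2x^5+10x^8+66x^{11}+O(x^{14}).
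\]
The \emph{contact} of a ternary form $H$ is the order of $H(x,Y_0(x),1)$ at $x=0$. Substitution gives the following leading terms:
\begin{equation}\label{table}
\begin{array}{c|c|c|c|c}
Q=yz-x^2&C_1=zQ-2xy^2&C_2=xQ-2y^3&g_1&g_3\\\hline
2x^5&2x^8&-2x^9&4x^{13}&-4x^{15}
\end{array}
\end{equation}
Thus $1,x,y,xy,y^2,Q,y^3,yQ,C_1,C_2,Q^2,yC_2$ have contacts $0,1,\dots,11$. Multiplying them by powers of $z$ and counting dimensions gives two facts.
\begin{itemize}
\item[(F1)] Nonzero forms of degrees $0,1,2,3$ have contact at most $0,2,5,9$, respectively.
\item[(F2)] A quartic of contact at least $12$ is a linear combination of $g_1,g_2,g_3$. In particular, no quartic has contact exactly $12$.
\end{itemize}

Let $F$ be an extension of $G$. Let $Y(x,w)$ be the solution of $F_2(x,Y,1,w)=0$ with $Y(0,0)=0$. For a form $H(x,y,z,w)$, put $\widehat H=H(x,Y(x,w),1,w)$. This lies in the ring $\C\{x,w\}$ of convergent power series, whose maximal ideal we denote by $\mm$.

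\begin{lemma}\label{cone}
If $\widehat F_1,\widehat F_3\in\mm^{13}$, then $F$ is a translate of $G$ by a vector $\xi\in\C^3$.
\end{lemma}

\begin{proof}
We work over $\C$. Translations are projective transformations fixing $[0:0:1:0]$, so they preserve the hypothesis. By translating $y$, we may assume that $Y\in\mm^2$.

\emph{Step 1: reduction to at most two lines.} Write $yF_1-xF_2+zF_3=wH$. Then $\widehat H\in\mm^{12}$. By (F2), $H=\sum\alpha_iF_i+wH'$ with constants $\alpha_i$ and a cubic $H'$, and $\widehat{H'}\in\mm^{11}$. If $H'\ne0$, let $w^j$ be the highest power of $w$ dividing it. The coefficient of $w^j$ has degree $3-j$ and contact at least $11-j$, contrary to (F1). So $H'=0$, and hence $\widehat F_3$ is a multiple of $\widehat F_1$.

Let $\chi$ be the Weierstrass polynomial of $\widehat F_1$ in $x$. It has degree $13$ and lies in $\mm^{13}$. The ring $N=\C\{x,w\}/(\chi)$ is free of rank $13$ over $\C\{w\}$, and all the $\widehat F_i$ vanish in it. On the other hand,
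\[
\C[x,y,z,w]/(F_1,F_2,F_3,z,w)=\C[x,y]/(x^4+4xy^3,\;x^3y+4y^4,\;x^2y^2)
\]
has dimensions $1,2,3,4,2,1$ in degrees $0,\dots,5$, and is zero in higher degrees. Take a homogeneous basis $e_1,\dots,e_{13}$ with $\deg e_{13}=5$. By induction on degree, every form is, modulo the $F_i$, a homogeneous combination of the $e_t$ over $\C[z,w]$. Hence the $\widehat e_t$ span $N$, and so form a basis of it. Moreover,
\begin{equation}\label{coord}
\text{the $t$-th coordinate of $\widehat H$ is a polynomial in $w$ of degree at most $\deg H-\deg e_t$}
\end{equation}
for every form $H$.

By \eqref{coord}, the $j$-th coefficient of the characteristic polynomial of multiplication by $x$, or by $Y$, has degree at most $j$ in $w$. For $x$, this polynomial is $\chi\in\mm^{13}$. So $\chi$ is a binary form $\prod(x-\theta_sw)$. The eigenvalues of $Y$ are $Y(\theta_sw,w)=O(w^2)$. Thus the $j$-th coefficient for $Y$ is $O(w^{2j})$, and must vanish. It follows that $Y(\theta_sw,w)=0$ for all $s$. As the quadratic part of $Y$ is nonzero, there are at most two distinct $\theta_s$.

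We can therefore write $\chi=a^\mu b^{13-\mu}$, with $a=x-\theta w$ and $7\le\mu\le13$. Here $b=x-\theta'w$ with $\theta'\ne\theta$ if $\mu<13$, and we put $b=w$ if $\mu=13$. Translations of $x$ and $z$ preserve this description.

\emph{Step 2: an inequality.} Expand a nonzero $\widehat H$ in $a$ and $b$. Say that $H$ has \emph{$a$-type} $(i,j)$ if $a^ib^j$ is its first monomial, where we minimize $i$ first and then $j$. Call $i+j-\deg H$ its \emph{excess}. Types and excesses add under multiplication. We claim that
\begin{equation}\label{rule}
\text{a form of $a$-type $(i,j)$ with $i<\mu$ has excess at most $7$.}
\end{equation}
Since $a$ has excess zero, we may assume that $i=\mu-1$. On the line $a=0$, the form $b$ is a nonzero multiple of $w$. Hence
\[
\widehat H\,b^{13-\mu}=h(w)\,a^{\mu-1}b^{13-\mu}\quad\text{in }N,
\]
where $h$ has order $j$. The last coordinate of $a^{\mu-1}b^{13-\mu}$ is nonzero at $w=0$, since otherwise some quartic would have contact exactly $12$. So the last coordinate of the left side has order $j$. By \eqref{coord}, $j\le\deg H+8-\mu$, which proves \eqref{rule}. If $\mu<13$, the same proof bounds the excess for $b$-types $(i,j)$, defined by the first monomial $b^ia^j$, whenever $i<13-\mu$.

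\emph{Step 3: two lines are impossible.} Suppose that $\mu<13$. Then $Y=ab(1+\cdots)$, so $y$ has $a$-type $(1,1)$ and excess $1$. Applying \eqref{rule} to $y^{\mu-1}$ gives $\mu\in\{7,8\}$. Thus the excess bound applies to all $a$-types with $i\le6$ and all $b$-types with $i\le4$.

Since $Y_0$ has no cubic term, the linear part of $Y/(ab)$ is a multiple of $w$. A translation of $z$ removes it. In this step, extend the forms in \eqref{table} as
\[
Q=yz-ab,\qquad C_1=zQ-2ay^2,\qquad C_2=bQ-2y^3 .
\]
On the line $w=0$, where $a=b=x$, they have the expansions used in \eqref{table}. We have $\widehat Q\in ab\,\mm^2$, and we deduce four statements in turn.
\begin{enumerate}
\item $a^2b^2$ divides $\widehat Q$. Otherwise $Q$ has $a$-type or $b$-type $(1,j)$ with $j\ge3$, and $Q^4$ has excess at least $8$.
\item $\widehat Q=a^3b^2(2+\cdots)$. By \eqref{table}, there is no term $a^2b^2$. An $a$-type $(2,j)$ with $j\ge3$ is excluded by $Q^3$.
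\item $a^4$ divides $\widehat C_2$. Otherwise $C_2$ has $a$-type $(3,j)$ with $j\ge4$, which is excluded by $C_2^2$. Consequently $a^4b^2$ divides both $\widehat Q-2a^3b^2$ and $\widehat C_1$.
\item $\widehat C_1=a^4b^3(k_1a+k_2b+\cdots)$ with $k_1+k_2=2$. By \eqref{table}, there is no term $a^4b^2$. A $b$-type $(2,j)$ with $j\ge5$ is excluded by $C_1^2$. So $a^4b^3$ divides $\widehat C_1$, and \eqref{table} gives the rest.
\end{enumerate}
The identity $zC_2=bC_1-2y^2Q$ now yields
\[
\widehat C_2=a^4b^4\big((k_1-4)a+k_2b+\cdots\big).
\]
An $a$-type $(4,j)$ with $j\ge5$ for $C_2$ is excluded by $C_2y^2$. Hence $k_2=0$ and $k_1=2$. Thus $C_2$ has $a$-type $(5,4)$, and $C_1$ has $b$-type $(3,5)$. If $\mu=8$, then $C_2y^2$ has $a$-type $(7,6)$ and excess $8$. If $\mu=7$, then $C_1Q$ has $b$-type $(5,8)$ and excess $8$. Both contradict Step 2.

\emph{Step 4: one line.} Now $\mu=13$. Translate $x$ so that $a=x$, and write $Y=\sum_{i\ge1}c_i(w)x^i$. We have $c_1(0)=0$, and \eqref{rule} applied to $y^{12}$ gives $c_1=0$. Translate $z$ so that $c_2'(0)=0$. The form $y$ has type $(2,0)$ and excess $1$.

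Suppose that some $c_i$ with $i\le9$ is not constant. Take the least such $i$, and let $j$ be the order of $c_i-c_i(0)$. Then $j\ge1$, and $j\ge2$ if $i=2$. Let $H$ be a ternary form such that $\partial_yH$ has contact $r<i$ and $H$ has contact greater than $i+r$. By Taylor's formula, $H$ has type $(i+r,j)$. Apply this to the forms $Q,C_2,g_1$ of \eqref{table}, for which $r=0,1,2$. For $i\ge5$, also use that $Q$ has type $(5,0)$ and excess $3$. Each value of $i$ gives a form that violates \eqref{rule}:
\[
\begin{array}{l|cccccccc}
i&2&3&4&5&6&7&8&9\\\hline
\text{form}&Q^4&Q^4&Q^3&C_2^2&C_2Q&C_2y^2&g_1y&g_1\\
\text{first entry of its type}&8&12&12&12&12&12&12&11\\
\text{lower bound for its excess}&8&8&9&8&8&8&8&8
\end{array}
\]
Hence $Y\equiv Y_0\pmod{x^{10}}$. All the $\widehat F_i$ are divisible by $x^{13}$, so $F(x,Y_0,1,w)\equiv0\pmod{x^{10}}$. Every component of every $B_j$ therefore has contact at least $10$, and vanishes by (F1). After our translations, $F=G$.
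\end{proof}

For $A$ near $G$, let $Y_A(x)$ be the small solution of $A_2(x,Y_A,1)=0$, and put
\[
P_A(x)=(A_1+{\rm i}A_3)(x,Y_A(x),1).
\]
By \eqref{table}, $P_A$ has exactly $13$ complex zeros near the origin, counted with multiplicity. Let $\Omega$ be the open set of real tensors $A$ near $G$ for which all of these zeros have positive imaginary part.

\begin{theorem}\label{three}
The tensor $G$ lies in the closure of $\Omega$. Every nonsingular $A\in\Omega$ that is sufficiently close to $G$ is universal.
\end{theorem}

\begin{proof}
The derivative of $A\mapsto P_A$ at $G$ in the direction $E\in\HH_4$ is
\[
(E_1-h_1E_2)+{\rm i}(E_3-h_3E_2),
\]
evaluated along $y=Y_0(x)$, $z=1$. Here $h_1=\partial_yg_1/\partial_yg_2=2x^2+\cdots$ and $h_3=\partial_yg_3/\partial_yg_2=x+\cdots$. Real quartics restrict to a hyperplane of $\R[x]/(x^{13})$ that does not contain $x^{12}$. Taking $E_2$ of contact $11$, and then of contact $10$, shows that the derivative maps onto $\C[x]/(x^{13})$. Modulo $x^{13}$, it differs by a unit from the derivative of the Weierstrass polynomial of $P_A$. That polynomial therefore depends submersively on $A$. For small $\varepsilon>0$ it takes the value $(x-{\rm i}\varepsilon)^{13}$ at tensors tending to $G$. This proves the first assertion.

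If the second assertion fails, Lemma \ref{limit} gives zero-free extensions $F^\nu$ of tensors in $\Omega$, converging to a normalized extension $F$ of $G$. Restrict $F_1^\nu+{\rm i}F_3^\nu$ to the surface $F_2^\nu=0$, $z=1$, with coordinates $(x,w)$. For large $\nu$ and for $w$ in a fixed small real interval, this function has $13$ zeros in a fixed small $x$-disc. None is real, since $F^\nu$ is zero-free. They lie in the upper half-plane when $w=0$, and hence throughout the interval. So the $13$ small zeros $x_s(w)$ of $\widehat F_1+{\rm i}\widehat F_3$ satisfy ${\rm Im}\,x_s(w)\ge0$ for small real $w$.

The next argument is standard for hyperbolic and stable polynomials; compare \cite{BKPS}. The power sums $\sum x_s$ and $\sum x_s^2$ are analytic in $w$ and vanish at $0$. The function ${\rm Im}\sum x_s$ is nonnegative, so it is $O(w^2)$, and so is each ${\rm Im}\,x_s$. Thus
\[
{\rm Re}\sum x_s^2=\sum({\rm Re}\,x_s)^2+O(w^4).
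\]
The left side can have no linear term, so every $x_s$ is $O(|w|)$. The Weierstrass polynomial $\prod(x-x_s(w))$ therefore lies in $\mm^{13}$. Since $\widehat F_1$ and $\widehat F_3$ have real coefficients, both lie in $\mm^{13}$.

By Lemma \ref{cone}, $F$ is the translate of $G$ by some $\xi\in\C^3$. Then $B_1=\partial_\xi G$ is real, so it equals $\partial_{{\rm Re}\,\xi}G$. Normalization forces $B_1=0$. Thus $\partial_\xi G=0$ and $F=G$, which contradicts $\max_j\|B_j\|^{1/j}=1$.
\end{proof}

We can now state the full result.

\begin{theorem}\label{main}
Suppose that the leading tensor $\A_1$ is nonsingular, and that it has nonzero degree or belongs to one of the classes in Theorems \ref{crit} and \ref{three}. Then the solution set of \eqref{gte} is nonempty and compact for all $\A_2,\dots,\A_{m-1}$ and $b$. Every ${\rm Z}^+$-tensor satisfies this hypothesis. So does a nonempty open set of tensors of degree zero in $\T_{m,n}$, whenever $m\ge3$ and $n\ge9$ are odd or $(m,n)=(5,3)$. Consequently:
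\begin{itemize}
\item[(i)] the least dimension with a universal tensor of degree zero is three;
\item[(ii)] if $n\notin\{1,3,5,7\}$, the universal tensors have nonempty interior in $\T_{m,n}$ for every $m\ge2$.
\end{itemize}
\end{theorem}

\begin{proof}
Everything except (ii) follows from Proposition \ref{classical} and Theorems \ref{crit}, \ref{rigid} and \ref{three}, since nonsingular tensors are open and dense. For (ii), even $m$ is covered by Proposition \ref{classical}. For even $n$, use a neighborhood of the map $(\zeta_j)\mapsto(\zeta_j^d)$ of $\C^{n/2}$, which has degree $d^{n/2}$. In the remaining cases $m$ and $n\ge9$ are odd.
\end{proof}

\section{Conclusion}\label{concl}

A leading tensor can guarantee a real solution of \eqref{gte} for all lower-order terms even when its degree is zero. This extends the existence theorem of \cite{YLLH}, and its degree-theoretic generalization, to orders and dimensions in which no tensor satisfies their hypotheses.

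We have not characterized the universal tensors of odd order for $n\ge3$, and our compactness arguments do not estimate the size of the open sets obtained. For odd $m$, there are no universal tensors when $n=1$. Their existence is not settled here for $n=5$ or $n=7$, nor for $n=3$ with $m\ne5$.

\end{document}
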